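# SweepSketch: Attention Below the $1/\varepsilon$ Barrier via Deflated Polynomial Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-time attention algorithms pay for accuracy in their cost per token. For polynomial attention with additive error $\varepsilon$, scaled by the input norms, this cost is $\varepsilon^{-4}$ for PolySketchFormer, $\varepsilon^{-2}$ for signed sketches, and $\varepsilon^{-1}$ for coresets. The last bound also matches the memory that a recurrent model needs.

We show that the time can be polynomially smaller than this memory. If $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations, causal polynomial attention takes $\varepsilon^{-2(\omega-1)/(\omega+1)}$ real-arithmetic operations per token, up to factors polynomial in the head size, the degree and logarithms. Published bounds on $\omega$ put the exponent below $0.814$. For inputs of norm at most one and contexts of sufficiently large length $\mathrm{poly}(1/\varepsilon)$, it is arbitrarily close to $2/3$. The same exponents hold for softmax attention with bounded queries and keys. We also obtain, for arbitrary point sets in subpolynomial dimension, a subquadratic algorithm that multiplies the Gaussian kernel matrix by any vector $v$ with error a small constant times $\|v\|_2$.

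We give two barriers for algorithms that run in linear time at every context length. An exponent below $1/2$ would give an exponential speedup for Max-3-SAT. An exponent below $2/3$ would give one for estimating output amplitudes of 3-local commuting quantum circuits. The second barrier matches our algorithm if the matrix multiplication exponent is $2$.

## 1 Introduction

Let $q_i,k_i,v_i\in\mathbb R^h$, for $i\in[n]$, be the queries, keys and values of an attention head. Causal polynomial attention of degree $p$ is built from the sums

$$y_i=\sum_{j\le i}\langle q_i,k_j\rangle^p\,v_j .$$

Kacham, Mirrokni and Zhong (2024) found experimentally that this mechanism can replace softmax in language models. They also gave a sketch that approximates it in time linear in $n$. The output accuracy that such a sketch provides is

$$\|\widehat y_i-y_i\|\ \le\ \varepsilon\,\|q_i\|^p\sum_{j\le i}\|k_j\|^p\|v_j\|\qquad\text{for all } i. \tag{1}$$

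Once the running time is linear in $n$ and polynomial in $h$ and $p$, the remaining issue is its dependence on $\varepsilon$. This dependence determines the context length at which approximation starts to beat direct evaluation. We first review what is known.

**Oblivious sketches.** The polynomial sketch of Ahle et al. (2020) uses $O(p/\varepsilon^2)$ features. PolySketchFormer tensors such a sketch with itself to make the weights non-negative, which gives $O(p^2/\varepsilon^4)$ features.

**Coresets.** Discrepancy and thinning methods replace the keys by about $1/\varepsilon$ representatives (Phillips and Tai, 2020; Dwivedi and Mackey, 2024). They have been developed for attention by Carrell et al. (2025) and Liberty, Andoni and Kleiner (2026). The latter work and Chen et al. (2026) also prove space lower bounds for softmax attention. For (1), a one-pass algorithm needs $\Omega(1/\varepsilon)$ bits already when $h$ and $p$ are logarithmic (Appendix B). A method that reads its whole summary for each query therefore cannot do better.

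**Methods for other regimes.** Polynomial expansion (Alman and Song, 2023) and Nyström approximation (Schröder and Mackey, 2026) are faster in low dimension, but their bounds are not polynomial in $h$. Hashing (Charikar et al., 2020) improves the dependence on small kernel values and retains a factor $\varepsilon^{-2}$. Alman and Song (2023) and Alman and Guan (2024) prove conditional quadratic lower bounds for sufficiently large entries or small errors.

To our knowledge, no previous bound polynomial in $h$ and $p$ has an exponent of $1/\varepsilon$ below one. This leads to our question: *when the whole sequence is available, as in training, can attention be computed in less time per token than the size of any summary of the context?*

### 1.1 Our Contributions

Fix any $\omega\in[2,3]$ such that two $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations, and put

$$\theta=\frac{2(\omega-1)}{\omega+1}.$$

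Any subcubic algorithm gives $\theta<1$. The bound of Alman et al. (2025) gives $\theta<0.814$. The bound $9/4$ in a recent preprint (OpenAI, 2026) allows any $\theta>10/13$. If the matrix multiplication exponent is $2$, any $\theta>2/3$ is allowed.

We count operations on real numbers. The notation $O^*$ hides a polynomial of absolute constant degree in $h$, $p$, $\log(n/\varepsilon)$ and, where it occurs, $R$. Throughout, $0<\varepsilon<1/2$.

**Polynomial attention below $1/\varepsilon$.** Our main result answers the question affirmatively.

**Theorem 1.1.** *Let $p\ge1$ be an integer. There are randomized algorithms with the following guarantees, each holding with probability at least $1-1/n$.*

1. *For arbitrary inputs, outputs satisfying (1) are computed in $O^*(n\varepsilon^{-\theta})$ operations.*
2. *Fix $\gamma>0$. If all queries, keys and values have norm at most one, outputs with $\|\widehat y_i-y_i\|\le\varepsilon i$ for all $i$ are computed in $O^*(n\varepsilon^{-2/3-\gamma}+\varepsilon^{-C_\gamma})$ operations, where $C_\gamma$ depends only on $\gamma$.*

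*In both algorithms, $\widehat y_i$ depends only on the first $i$ tokens and the random choices.*

The second part needs no assumption on $\omega$. The last sentence of the theorem ensures that the approximation does not leak future tokens.

**Normalized attention and Gaussian kernels.** Since the dependence on $p$ is polynomial, the result extends to power series.

**Theorem 1.2.** *Suppose $\|v_j\|\le1$ for all $j$. With probability at least $1-1/n$, all outputs of the following mechanisms can be computed to Euclidean error $\varepsilon$.*

1. *Causal softmax attention with $\|q_i\|,\|k_j\|\le\sqrt R$, where $R\ge1$, in $O^*(n(e^R/\varepsilon)^\theta)$ operations. For every fixed $\gamma>0$, it can also be computed in $O^*(n(e^R/\varepsilon)^{2/3+\gamma}+(e^R/\varepsilon)^{C_\gamma})$ operations.*
2. *Normalized polynomial attention $y_i/(1+\sum_{j\le i}\langle q_i,k_j\rangle^p)$, for even $p$ and arbitrary queries and keys, in $O^*(n((2h)^{p/2}/\varepsilon)^\theta)$ operations.*

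**Corollary 1.3.** *Let $x_1,\dots,x_n\in\mathbb R^h$ and $v\in\mathbb R^n$ be arbitrary, and let $G_{ij}=e^{-\|x_i-x_j\|^2/2}$. With probability at least $1-1/n$, all entries of $Gv$ can be computed to error $\varepsilon\|v\|_1$ in $O^*(n\varepsilon^{-\theta})$ operations. In particular, for $0<\eta<1$, Euclidean error $\eta\|v\|_2$ costs $O^*(n^{1+\theta}\eta^{-\theta})$ operations.*

Indyk et al. (2025) obtained the latter guarantee in subquadratic time under a sparsity assumption on $G$. Corollary 1.3 needs no such assumption.

**A product sketch with variance $1/r^2$.** A feature map that is a tensor product of two $r$-dimensional maps can be applied to a batch by matrix multiplication, at cost $r^{\omega-1}$ per token. This device appears in multipoint evaluation (Nüsken and Ziegler, 2004) and correlation search (Karppa, Kaski and Kohonen, 2018, building on Valiant, 2015). The obstacle is that the $r^2$ features are dependent. A product of two ordinary sketches has variance of order $1/r$ in the worst case.

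We obtain variance of order $1/r^2$, up to a factor $p\log r$, for every input (Theorem 2.3). We sweep across the $p$ tensor factors and keep an $r$-dimensional subspace at each cut. The part discarded at a cut has only $hr$ rows, so its left side needs no sketch. It is also small in any fixed left direction, so $r$ random probes on its right side suffice.

The sweep is a form of randomized tensor-train rounding (Oseledets, 2011; Al Daas et al., 2023), based on the range finder of Halko, Martinsson and Tropp (2011). Deflating before sampling is the idea of Hutch++ (Meyer et al., 2021), and unbiased truncation of tensor networks was studied by Ferris (2015). Our contribution is to estimate every discarded part by a product sketch and to prove the resulting worst-case variance bound.

**Barriers to a smaller exponent.** Call $\alpha\ge0$ *achievable* if, for some absolute constant $C$, one of the following tasks can be solved with probability $2/3$ in $O(n\varepsilon^{-\alpha}(h\log(n/\varepsilon))^C)$ operations for all $n,h,\varepsilon$:

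- guarantee (1) for every fixed even $p$, where the leading constant may depend on $p$;
- causal softmax attention to error $\varepsilon$, on inputs of norm at most one.

For a real polynomial $w$ of degree at most three on $\{0,1\}^M$, define

$$\mathrm{amp}_w(z)=2^{-M}\sum_{x\in\{0,1\}^M}(-1)^{\langle z,x\rangle}e^{\mathrm i w(x)} .$$

These are the output amplitudes of a 3-local commuting quantum (IQP) circuit. Their root mean square over $z$ is $2^{-M/2}$.

**Theorem 1.4.** *The following implications hold, each with some constant $\gamma>0$.*

1. *If some $\alpha<1/2$ is achievable, then Max-3-SAT on $M$ variables has a randomized algorithm using $O(2^{(1-\gamma)M})$ operations.*
2. *If some $\alpha<2/3$ is achievable, then for every $w$ and uniformly random $z$, one can estimate $\mathrm{amp}_w(z)$ to error $2^{-(1/2+\gamma)M}$, with probability $0.9$, using $O(2^{(1-\gamma)M})$ operations.*

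The first conclusion would refute a standard hypothesis (see Lincoln, Vassilevska Williams and Williams, 2018). The second concerns the kind of estimation task used in arguments for quantum advantage (Bremner, Montanaro and Shepherd, 2016). Exponential speedups are known when all coefficients of $w$ are multiples of $\pi$ (see Dalzell et al., 2020), but we know of none for arbitrary coefficients. Hardness of this task is not a standard hypothesis, so part 2 is weaker evidence than part 1.

### 1.2 Notation and Model

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The $p$-fold Kronecker power of $x$ is $x^{\otimes p}$, so $\langle x^{\otimes p},y^{\otimes p}\rangle=\langle x,y\rangle^p$. For a random variable $X$, put $\|X\|_{L^t}=(\mathbb E|X|^t)^{1/t}$.

Arithmetic, comparisons, elementary functions, and uniform or Gaussian samples have unit cost. The reductions use the same model.

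We use one result on rectangular products (Lotti and Romani, 1983). For every $\gamma>0$ there is an integer $K\ge3$ such that a matrix product with dimensions $r^K,r,r$, in any order, takes $O(r^{K+1+\gamma})$ operations.

## 2 Sketching Polynomial Attention

This section treats a block in which every query sees every key. Masks and normalization are handled in Section 3.

### 2.1 Random Probes and Deflation

Fix a sketch size $r\ge4$ and put $\kappa=\lceil\log_2 r\rceil$. We need random vectors in a tensor space that have good moments and are cheap to apply to tensor powers. We use Gaussian tensor-train projections (Rakhshan and Rabusseau, 2020).

**Lemma 2.1.** *For every $0\le u\le p$ there is a random vector $s\in\mathbb R^{h^u}$, called a probe of order $u$, with the following properties.*

1. *$\mathbb E\,ss^\top=I$.*
2. *For every fixed matrix $A$ with $h^u$ columns and every integer $1\le t\le\kappa$,*
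$$\big\|\,\|As\|^2\big\|_{L^t}\le e\,t\,\|A\|_F^2.$$
3. *Sampling a description of $s$, and evaluating $\langle s,x^{\otimes u}\rangle$, take $\mathrm{poly}(h,p,\kappa)$ operations.*

The proof is in Appendix C. We use two consequences. By Cauchy–Schwarz and the case $t=2$,

$$\mathbb E\big[\langle z,s\rangle^2\langle y,s\rangle^2\big]\le4e^2\|z\|^2\|y\|^2. \tag{2}$$

For $r$ probes, the case $t=\kappa$ gives

$$\mathbb E\max_{l\le r}\|As_l\|^2\le\Big(\sum_{l\le r}\mathbb E\|As_l\|^{2\kappa}\Big)^{1/\kappa}\le2e\kappa\|A\|_F^2. \tag{3}$$

The next lemma shows that removing the span of a random number of probed columns leaves little in any fixed direction.

**Lemma 2.2.** *Fix a matrix $A$ and a vector $x$. Let $s_1,\dots,s_r$ be independent probes, and let $\tau$ be independent and uniform in $\{0,\dots,r-1\}$. Let $P$ be the orthogonal projection onto the span of $As_1,\dots,As_\tau$. Then*

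$$\mathbb E\|A^\top(I-P)x\|^2\le\frac{2e\kappa}{r}\|A\|_F^2\|x\|^2 .$$

*Proof.* Let $\Pi_l$ project onto the span of $As_1,\dots,As_l$, and put $z_l=(I-\Pi_{l-1})As_l$. Since $s_l$ is isotropic and independent of the earlier probes,

$$\mathbb E\langle x,z_l\rangle^2=\mathbb E\|A^\top(I-\Pi_{l-1})x\|^2 .$$

The quantity to be bounded is therefore $\frac1r\mathbb E\sum_{l\le r}\langle x,z_l\rangle^2$. The vectors $z_l$ are pairwise orthogonal and satisfy $\|z_l\|\le\|As_l\|$. By Bessel's inequality,

$$\sum_{l\le r}\langle x,z_l\rangle^2\le\|x\|^2\max_{l\le r}\|As_l\|^2 .$$

Now apply (3). ∎

### 2.2 The Sweep and Its Guarantee

Given keys $k_j$ and real coefficients $c_j$, put

$$T=\sum_jc_jk_j^{\otimes p},\qquad F(q)=\langle T,q^{\otimes p}\rangle=\sum_jc_j\langle q,k_j\rangle^p .$$

The algorithm maintains a short vector $x_t(z)$ for every query or key $z$.

---

**Algorithm 1: SweepSketch**

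Set $x_0(z)=1$. For $t=1,\dots,p$:

1. Set $a_t(z)=x_{t-1}(z)\otimes z$, a vector of dimension at most $hr$. Define, without forming it, the matrix
$$A_t=\sum_jc_j\,a_t(k_j)\big(k_j^{\otimes(p-t)}\big)^\top .$$
2. Draw fresh probes $s_1,\dots,s_r$ of order $p-t$ and a uniform $\tau\in\{0,\dots,r-1\}$. Let $U_t$ be an orthonormal basis for the span of $A_ts_1,\dots,A_ts_\tau$, padded with zeros to $r$ columns. Write $P_t=U_tU_t^\top$.
3. Draw further fresh probes $s'_1,\dots,s'_r$. For each query $q$, compute
$$E_t(q)=\frac1r\sum_{l=1}^r\big(a_t(q)^\top(I-P_t)A_ts'_l\big)\,\langle s'_l,q^{\otimes(p-t)}\rangle .$$
4. Set $x_t(z)=U_t^\top a_t(z)$.

Return $\widehat F(q)=\big\langle x_p(q),\sum_jc_jx_p(k_j)\big\rangle+\sum_{t=1}^pE_t(q)$.

---

**Theorem 2.3.** *For every fixed query $q$, the estimate $\widehat F(q)$ is unbiased, and*

$$\mathbb E\big(\widehat F(q)-F(q)\big)^2\le\frac{161\,p\kappa}{r^2}\|T\|^2\|q\|^{2p}.$$

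*For at most $N$ keys and $N$ queries, where $N\ge r$, the algorithm takes $Nr^{\omega-1}\mathrm{poly}(h,p,\kappa)$ operations. If $N\ge r^K$, with $K$ as in Section 1.2, it can be run in $O_\gamma(Nr^{1+\gamma})\,\mathrm{poly}(h,p,\kappa)$ operations.*

*Proof.* **Error.** Define

$$F_t(q)=\sum_jc_j\langle x_t(q),x_t(k_j)\rangle\langle q,k_j\rangle^{p-t}.$$

Then $F_0=F$, and $F_p(q)$ is the first term of the output. Moreover,

$$F_{t-1}(q)=a_t(q)^\top A_t\,q^{\otimes(p-t)},\qquad F_t(q)=a_t(q)^\top P_tA_t\,q^{\otimes(p-t)}.$$

Condition on $U_1,\dots,U_p$, which do not depend on the primed probes. The variables $E_t(q)$ are then independent, and $E_t(q)$ has mean $F_{t-1}(q)-F_t(q)$. The means telescope, so the conditional mean of $\widehat F(q)$ is $F(q)$. By (2), the conditional variance of $E_t(q)$ is at most

$$\frac{4e^2}{r}\,\|A_t^\top(I-P_t)a_t(q)\|^2\,\|q\|^{2(p-t)}. \tag{4}$$

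Both $A_t$ and $a_t(q)$ are determined by $U_1,\dots,U_{t-1}$, so Lemma 2.2 applies conditionally on those matrices.

The matrix $A_1$ is a reshaping of $T$, and $A_{t+1}$ is a reshaping of $U_t^\top A_t$. Each $U_t^\top$ is a contraction. Hence $\|A_t\|_F\le\|T\|$ and $\|a_t(q)\|\le\|q\|^t$. The expectation of (4) is therefore at most $8e^3\kappa\|T\|^2\|q\|^{2p}/r^2$. Summing over $t$ and using $8e^3<161$ gives the bound.

**Time.** Consider one iteration. Evaluating its $2r$ probes on all queries and keys costs $Nr\,\mathrm{poly}(h,p,\kappa)$.

Let $L_K$ and $L_Q$ have rows $a_t(k_j)$ and $a_t(q_i)$. Let $\Psi$ hold the probe evaluations on the keys. All vectors $A_ts_l$ and $A_ts'_l$ are columns of the single product $L_K^\top\mathrm{diag}(c)\Psi$.

To find $U_t$, orthonormalize the first half of the relevant columns recursively, project it out of the second half, and recurse on that half. Zero columns stay zero. A subproblem with $b$ columns uses $O(hrb^{\omega-1})$ operations outside its recursive calls, so the total is $O(hr^\omega\log r)$.

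Next form $Y=(I-U_tU_t^\top)[A_ts'_1,\dots,A_ts'_r]$ in $O(hr^\omega)$ operations. Each $E_t(q_i)$ is an inner product of a row of $L_QY$ with $r$ probe evaluations, divided by $r$. Step 4 consists of the products $L_KU_t$ and $L_QU_t$.

Apart from the probe evaluations and $O(hr^\omega\log r)$ further operations, an iteration thus consists of $O(h)$ products with dimensions $N,r,r$. Splitting them into square products gives the first bound. Splitting them into products with dimensions $r^K,r,r$ gives the second. ∎

### 2.3 Reducing the Norm by Sampling

The error in Theorem 2.3 is proportional to $\|T\|$. We make this norm small by subtracting a sample of the keys and evaluating the sample directly.

**Theorem 2.4.** *Consider at most $N$ queries and $N$ keys, with values of dimension at most $h+1$. Put $W=\sum_j\|k_j\|^p\|v_j\|$. One can estimate $\sum_j\langle q,k_j\rangle^pv_j$ for all queries $q$, each to error $\varepsilon W\|q\|^p$ with probability at least $1-\delta$, in*

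$$N\varepsilon^{-\theta}\,\mathrm{poly}\big(h,p,\log(N/(\varepsilon\delta))\big)$$

*operations. For every fixed $\gamma>0$ there is $K_\gamma$ such that, when $N\ge\varepsilon^{-K_\gamma}$, the exponent $\theta$ can be replaced by $2/3+\gamma$. The estimate for one query does not depend on the other queries.*

*Proof.* Put $w_j=\|k_j\|^p\|v_j\|$ and discard terms with $w_j=0$. If none remain, return zero. Otherwise draw $m$ independent indices with probabilities $w_j/W$. If index $j$ is drawn $m_j$ times, put $\lambda_j=m_jW/(mw_j)$.

The tensor $\sum_j\lambda_jk_j^{\otimes p}\otimes v_j$ is an average of $m$ independent vectors of norm $W$. Its mean is $\sum_jk_j^{\otimes p}\otimes v_j$. Therefore

$$\mathbb E\Big\|\sum_j(1-\lambda_j)\,k_j^{\otimes p}\otimes v_j\Big\|^2\le\frac{W^2}{m}. \tag{5}$$

Evaluate $\sum_j\lambda_j\langle q,k_j\rangle^pv_j$ directly, since it has at most $m$ nonzero terms. Estimate the remainder by running Algorithm 1 on each coordinate of the coefficients $(1-\lambda_j)v_j$. Squared norms add over coordinates. By Theorem 2.3 and (5), the mean squared error is at most

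$$\frac{161\,p\kappa}{mr^2}\,W^2\|q\|^{2p}. \tag{6}$$

Choose

$$r=\max\{4,\lceil\varepsilon^{-2/(\omega+1)}\rceil\},\qquad m=\lceil15000\,p\kappa\,\varepsilon^{-\theta}\rceil .$$

Since $\theta+4/(\omega+1)=2$, Markov's inequality shows that the error is at most $B=\varepsilon W\|q\|^p/3$ with probability at least $0.9$.

Repeat the procedure $O(\log(1/\delta))$ times. For each query, return an estimate that lies within $2B$ of more than half of the estimates. With probability at least $1-\delta$, a majority are within $B$ of the truth. In that case such an estimate exists, and any such estimate has error at most $3B$.

Up to the stated factors, the cost is $N(m+r^{\omega-1})$, and $r^{\omega-1}=O(\varepsilon^{-\theta})$. If $N<r$, evaluate all pairs directly, which is within the same bound.

For the second claim, take $r=\max\{4,\lceil\varepsilon^{-2/3}\rceil\}$ and $m=\lceil15000\,p\kappa\,\varepsilon^{-2/3}\rceil$. Equation (6) gives the same accuracy. Since $r\le\varepsilon^{-2}$, the second time bound of Theorem 2.3 applies once $N\ge\varepsilon^{-2K}$.

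Finally, the samples and the matrices $U_t$ use only the keys and values. ∎

## 3 Causal Masks and Normalization

### 3.1 Dyadic Blocks

We use a recursive form of block lower triangular multiplication. Pad $n$ to a power of two. For every dyadic interval of length at least two, form a block from the keys in its left half and the queries in its right half. Every pair $j<i$ belongs to exactly one block, and the block sizes sum to $O(n\log n)$. The terms with $j=i$ are computed directly.

**Proof of Theorem 1.1.** Apply Theorem 2.4 to every block, with $\delta$ a sufficiently small inverse polynomial in $n$. The key sets of the blocks containing query $i$ partition $\{1,\dots,i-1\}$. Adding their errors gives (1), and adding the running times proves part 1.

For part 2, use accuracy $\varepsilon/2$, and let $L=(2/\varepsilon)^{K_\gamma}$. Apply the second bound of Theorem 2.4 to blocks of size at least $L$, and omit the smaller blocks. A query belongs to at most one block of each size, so it loses fewer than $2L$ keys. When $i\ge4L/\varepsilon$, their contribution has norm at most $\varepsilon i/2$. Compute the outputs with $i<4L/\varepsilon$ directly, in $O^*(L^2/\varepsilon^2)$ operations.

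In both cases, $\widehat y_i$ uses only $q_i$ and the keys and values at positions at most $i$. ∎

### 3.2 Controlling the Denominator

Append a coordinate $1$ to each value, so that the numerator and the total weight $Z$ are estimated together. The new values have norm at most $\sqrt2$. The true numerator has norm at most $Z$. If both estimates have error at most $\varepsilon Z/4$, their quotient therefore has error at most

$$\frac{\varepsilon/4+\varepsilon/4}{1-\varepsilon/4}\le\varepsilon .$$

The same holds when $1$ is added to the denominator. Total weights add over blocks, so it suffices to obtain this relative accuracy in each block.

**Proof of Theorem 1.2, part 1.** We first choose a center for the keys of a block. Define

$$\Phi(c)=\log\sum_je^{\|k_j-c\|^2/2},\qquad \pi_j=e^{\|k_j-c\|^2/2-\Phi(c)} .$$

Then $\nabla\Phi(c)=c-\sum_j\pi_jk_j$. The Hessian is $I+\mathrm{Cov}_\pi(k)$, which lies between $I$ and $(1+R)I$.

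Run gradient descent from zero with step size $1/(1+R)$. The iterates stay in the ball of radius $\sqrt R$. The gradient norm starts at no more than $\sqrt R$ and contracts by a factor $1-1/(1+R)$ in each step. After $O(R\log(2R))$ steps, $\|\nabla\Phi(c)\|\le1/\sqrt R$.

At this point,

$$\sum_j\pi_j\|k_j-c\|^2\le R+1,\qquad \sum_j\pi_j\langle q,k_j-c\rangle\ge-1 .$$

Jensen's inequality gives

$$Z_c(q):=\sum_je^{\langle q,k_j-c\rangle}=e^{\Phi(c)}\sum_j\pi_je^{\langle q,k_j-c\rangle-\|k_j-c\|^2/2}\ge e^{\Phi(c)-R/2-2}.$$

Since $\|q\|\|k_j-c\|\le R/2+\|k_j-c\|^2/2$, it follows that

$$\sum_je^{\|q\|\|k_j-c\|}\le e^{R+2}Z_c(q). \tag{7}$$

Put $\varepsilon'=\varepsilon e^{-R}/100$. The centered scores lie in $[-2R,2R]$. On this interval, the Taylor polynomial of the exponential of degree $O(R+\log(1/\varepsilon))$ has error at most $\varepsilon'$. Compute its constant term exactly, and apply Theorem 2.4 with accuracy $\varepsilon'$ to each other term. By (7), the combined truncation and estimation error is at most

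$$2\sqrt2\,\varepsilon'\sum_je^{\|q\|\|k_j-c\|}\le0.21\,\varepsilon Z_c(q).$$

Multiplication by $e^{\langle q,c\rangle}$ undoes the centering. A union bound over queries, blocks and degrees proves the first time bound.

For the second, use the rectangular version of Theorem 2.4 and omit blocks smaller than $L=(1/\varepsilon')^{K_\gamma}$. At position $i$, the omitted weight is at most $2Le^R$, while $Z\ge ie^{-R}$. For $i\ge100Le^{2R}/\varepsilon$, this adds error at most $0.03\,\varepsilon Z$. Compute the earlier outputs directly. ∎

**Proof of Theorem 1.2, part 2.** We change coordinates using Lewis weights, which Kannan et al. (2024) used to locate large polynomial attention scores. Within a block, discard zero keys and work in the span of the rest.

We use the following result of Jambulapati, Liu and Sidford (2022). For $N$ keys and $p\ge2$, one can compute, in $N\,\mathrm{poly}(h,\log N)$ operations, positive weights $w_j$ such that

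$$\sum_jw_j\le2h,\qquad k_j^\top H^{-1}k_j\le w_j^{2/p},\qquad\text{where } H=\sum_jw_j^{1-2/p}k_jk_j^\top .$$

Factor $H=CC^\top$, and put $k'_j=C^{-1}k_j$ and $q'=C^\top q$. Inner products are unchanged, and $\sum_j\|k'_j\|^p\le2h$. With $Z=\sum_j\langle q,k_j\rangle^p$, Hölder's inequality gives

$$\|q'\|^2=\sum_jw_j^{1-2/p}\langle q,k_j\rangle^2\le(2h)^{1-2/p}Z^{2/p}.$$

Thus $\|q'\|^p\sum_j\|k'_j\|^p\le(2h)^{p/2}Z$. Apply Theorem 2.4 with accuracy $\varepsilon/(6(2h)^{p/2})$. ∎

Corollary 1.3 follows from a similar expansion, given in Appendix D.

## 4 Lower Bounds

We use the split-and-list approach of Williams (2005). The useful property of a cubic polynomial is that every monomial crossing a cut has exactly one variable on at least one side.

**Lemma 4.1.** *Fix an even $p$, let $p$ divide $M$, and put $n=2^{M/2}$ and $h=pn^{2/p}$. Let $w(x,y)$ have degree at most three, where $x,y\in\{0,1\}^{M/2}$. For $\varepsilon\le0.1$, all $n$ sums*

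$$S(x)=\sum_ye^{\mathrm iw(x,y)}$$

*can be computed to error $O_p(\varepsilon n^2)$ from $4^p$ calls to either attention task in the definition of achievability. Each call has $3n$ tokens and head size $h$. The additional work is $O_p(nh)\,\mathrm{poly}(M)$.*

*Proof.* Split each of $x$ and $y$ into $p/2$ equal groups. Each group has $D=n^{2/p}$ assignments.

Assign each crossing monomial to the group of a variable that is alone on its side. Assign monomials involving only $x$ to a group of $y$, and those involving only $y$ to a group of $x$. This writes $w=\sum_{l=1}^pw_l$, where each $w_l$ depends on one whole side and only one group of the other side.

Expand $\prod_l(\cos w_l+\mathrm i\sin w_l)$. It suffices to estimate $2^p$ sums of the form $\sum_y\prod_l\beta_l(x,y)$, where $|\beta_l|\le1$ and $\beta_l$ has the same dependence as $w_l$.

For the kernel $f(t)=t^p$, put $t_l=\beta_l/(p\sqrt D)$. For $f(t)=e^t$, put $t_l=\operatorname{arsinh}(\beta_l/(p\sqrt D))$. In either case, $|t_l|\le1/(p\sqrt D)$.

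If $t_l$ depends on $x$ and one group $y_l$, define vectors in $\mathbb R^D$ by

$$q_l(x)=\sqrt p\,\big(t_l(x,a)\big)_{a\in[D]},\qquad k_l(y)=e_{y_l}/\sqrt p,$$

where $e_a$ is a standard basis vector. For the other factors, exchange the roles of query and key. Then $\langle q_l,k_l\rangle=t_l$, and both norms are at most $1/\sqrt p$.

For $\sigma\in\{\pm1\}^p$, the concatenations $q^\sigma=(\sigma_lq_l)_l$ and $k=(k_l)_l$ have norm at most one. Averaging over signs gives

$$2^{-p}\sum_\sigma\Big(\prod_l\sigma_l\Big)f(\langle q^\sigma,k\rangle)=\frac{c_f}{p^pn}\prod_l\beta_l. \tag{8}$$

Indeed, the left side equals $p!\prod_lt_l$ for the power, so $c_f=p!$. It equals $\prod_l\sinh t_l$ for the exponential, so $c_f=1$.

It remains to estimate $Z(x)=\sum_yf(\langle q^\sigma(x),k(y)\rangle)$ to error $O(\varepsilon n)$ with one call. Place the $n$ keys $k(y)$ first, followed by $2n$ zero keys. Put the queries $q^\sigma(x)$ in the last $n$ positions, and use zero queries elsewhere.

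For polynomial attention, give every token value $1$ and apply (1). For softmax, give the first $n$ tokens value $0$ and the rest value $1$. The output is $u/(u+Z(x))$, where $u\in[n,2n]$ is known and $Z(x)\le en$. This output is at least $1/(1+e)$, so it determines $Z(x)$ to error $O(\varepsilon n)$.

Equation (8) multiplies the error by $O_p(n)$. ∎

**Proof of Theorem 1.4.** Take $p$ to be a sufficiently large even constant, and assume $C\ge1$. Add fewer than $p$ unused variables to the $y$ side so that $p$ divides $M$. Repeating calls and taking medians makes all of them succeed with probability at least $0.99$.

For part 1, let the formula have $m=\mathrm{poly}(M)$ clauses. The number $g(x,y)$ of satisfied clauses is a polynomial of degree at most three. Apply Lemma 4.1 to

$$w=\frac{2\pi t}{m+1}\,g,\qquad t=0,\dots,m,$$

with $\varepsilon=c_p/n^2$ for a sufficiently small $c_p>0$. For each $x$, the inverse discrete Fourier transform gives the number of $y$ attaining each value of $g$, with error below $1/2$. Rounding recovers these counts and hence the optimum. The cost is

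$$n^{1+2\alpha+2C/p}\,\mathrm{poly}(M).$$

When $\alpha<1/2$, the exponent is below $2$ for large $p$. Since $n^2=2^M$, this proves part 1.

For part 2, write $z=(z_1,z_2)$, with zeros on the unused variables. Padding in this way does not change the amplitude. Apply Lemma 4.1 to $w(x,y)+\pi\langle z_2,y\rangle$ with $\varepsilon=n^{-3/2-\zeta}$, for a small constant $\zeta>0$. The resulting estimates $\widehat S(x)$ have errors $O_p(n^{1/2-\zeta})$ and are independent of $z_1$. Return

$$n^{-2}\sum_x(-1)^{\langle z_1,x\rangle}\widehat S(x).$$

By Parseval's identity, the mean squared error over $z_1$ is

$$n^{-4}\sum_x|\widehat S(x)-S(x)|^2=O_p(n^{-2-2\zeta}).$$

Markov's inequality gives error $O_p(n^{-1-\zeta})$ with overall probability at least $0.9$. The cost is $n^{1+\alpha(3/2+\zeta)+2C/p}\mathrm{poly}(M)$. When $\alpha<2/3$, this exponent is below $2$ for small $\zeta$ and large $p$. Both claims follow with a sufficiently small $\gamma$, handling bounded $M$ by direct summation. ∎

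The reduction also bounds the cost of exact evaluation, for which the usual feature map takes $O(nh^{p+1})$ operations.

**Proposition 4.2.** *Fix an even $p\ge4$. The sums $y_i$ can be computed exactly in $O(nh^{(\omega-1)p/2+1}\log n)$ operations. An exact algorithm using $O(nh^{p/2-\zeta})$ operations for all $n,h$, for some $\zeta>0$, would imply the conclusion of Theorem 1.4(1).*

*Proof.* Put $r=h^{p/2}$. Evaluate blocks of size $N<r$ directly. In a larger block, for each value coordinate $a$, form

$$B_a=\sum_jv_{j,a}\,k_j^{\otimes p/2}\big(k_j^{\otimes p/2}\big)^\top,$$

and evaluate this quadratic form at all vectors $q_i^{\otimes p/2}$. Both steps cost $O(Nr^{\omega-1})$ per coordinate.

For the lower bound, each call in Lemma 4.1 would cost $O_p(n^{2-2\zeta/p})$. The additional work is at most $n^{3/2}\mathrm{poly}(M)$. The proof of Theorem 1.4(1) then applies. ∎

## A Conclusion and Open Problems

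For polynomial attention with additive error, the amortized time per token can be polynomially smaller than the memory of any recurrent approximation. The gain depends on subcubic matrix multiplication. We have not analyzed floating-point stability or run experiments, and we make no claim about speed on current accelerators.

Three questions remain.

1. Can the barrier at $2/3$ be based on a standard hypothesis? Max-3-SAT gives only $1/2$.
2. Can the exponent $2/3$ be approached at every context length without assuming that the matrix multiplication exponent is $2$?
3. Can very long contexts be processed faster still? Our hard instances have $n$ near $\varepsilon^{-1/2}$ or $\varepsilon^{-2/3}$. Theorem 1.4 therefore does not constrain algorithms with a large additive $\mathrm{poly}(1/\varepsilon)$ term.

## B Discussion of the Bounds

**Outputs and individual weights.** PolySketchFormer approximates the attention weights by a non-negative feature map. Our algorithm approximates the outputs directly. Its subspaces depend on the keys and values, and it does not provide non-negative weights. In Theorem 1.2, the estimated denominators are positive on the success event because they have small relative error.

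**Why deflation is needed.** Take one unit key $k$ and the query $q=k$. Sketch each half of $k^{\otimes p}$ with an independent $r$-dimensional Gaussian projection. The resulting estimate is a product of two independent $\chi_r^2/r$ variables. Its variance is $4/r+4/r^2$, although it uses $r^2$ features.

**Why a recurrent state needs $\Omega(1/\varepsilon)$ bits.** For small $\varepsilon$, let $m=\lfloor1/(8\varepsilon)\rfloor$ and $p\ge\log_2(1/\varepsilon)$. There are $m$ unit keys in dimension $O(\log m)$ whose pairwise inner products have absolute value at most $1/2$. Give them arbitrary values in $\{0,1\}$.

Append $m$ tokens with zero values, using these keys as queries. For each query, the other keys contribute at most $m2^{-p}\le1/8$ in absolute value. Guarantee (1) adds error at most $1/8$. Rounding therefore recovers all $m$ bits from the state reached after the first $m$ tokens. Constant success probability requires that state to have $\Omega(m)$ bits.

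## C Proof of Lemma 2.1

Put $b=p\kappa$ and $S_0=1$. For $l=1,\dots,u$, define

$$S_l=(S_{l-1}\otimes I_h)\,G_l,$$

where $G_l$ has $b$ columns and independent $N(0,1/b)$ entries. Let $s=S_ug$, where $g$ is an independent standard Gaussian vector. Since $\mathbb E\,G_lG_l^\top=I$, induction gives property 1.

For property 3, store only the matrices $G_l$ and the vector $g$. The recurrence

$$(x^{\otimes l})^\top S_l=\Big(\big((x^{\otimes(l-1)})^\top S_{l-1}\big)\otimes x^\top\Big)G_l$$

costs $O(hb^2)$ operations per step.

For property 2, let $B$ be fixed, and let $G$ have $\nu$ columns and independent $N(0,1/\nu)$ entries. By the singular value decomposition of $B$, the variable $\|BG\|_F^2$ is $\|B\|_F^2$ times a convex combination of $\chi_\nu^2/\nu$ variables. The inequality of arithmetic and geometric means gives

$$\mathbb E(\chi_\nu^2/\nu)^t=\prod_{a=0}^{t-1}\Big(1+\frac{2a}{\nu}\Big)\le\Big(1+\frac{t-1}{\nu}\Big)^t .$$

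By Minkowski's inequality,

$$\big\|\,\|BG\|_F^2\big\|_{L^t}\le\Big(1+\frac{t-1}{\nu}\Big)\|B\|_F^2. \tag{9}$$

Now put $B_l=A(S_l\otimes I_{h^{u-l}})$. Then $B_0=A$ and

$$B_l=B_{l-1}(G_l\otimes I_{h^{u-l}}).$$

Moving the index of the identity factor into the row index preserves Frobenius norms. It turns this expression into an ordinary product with $G_l$. We may therefore apply (9) conditionally at each step with $\nu=b$, and once more to $As=B_ug$ with $\nu=1$. Since $u\le p$ and $t\le\kappa$,

$$\big\|\,\|As\|^2\big\|_{L^t}\le t\Big(1+\frac{t-1}{p\kappa}\Big)^u\|A\|_F^2\le e\,t\,\|A\|_F^2 .\qquad∎$$
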